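\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace,titlesec,natbib}
\usepackage[hidelinks]{hyperref}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\Large\centering}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\onehalfspacing

\title{\bf A Short Proof of Validity for the Kernel-based Partial Permutation Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Jiang and Liu that their partial
permutation test is asymptotically valid, for every test statistic, under Gaussian
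process regression. The idea is to delete the signal from the permuted components,
which makes the test exact, and to observe that the true density is everywhere at
least an explicit constant times the density after deletion. The constant is controlled by a
sum of trailing eigenvalues of the kernel matrix, so a first moment calculation
completes the proof. No concentration inequality, conditional distribution on a
permutation set, or divergence between distributions is needed. The argument gives
a finite-sample bound on the type-I error. Under the original assumptions on the
model, it also allows all but a vanishing fraction of the components to be permuted.
The same comparison recovers the finite-sample corrections of the $p$-value and the
extensions to correlated noises.
\end{abstract}

\noindent{\bf Keywords}: Gaussian process regression, kernel eigenvalues,
permutation test, rotation test

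\section{Introduction}

Whether several groups share one regression function is a basic question in
comparative studies. For example, one may ask if spending on food depends on total
spending in the same way for small and large households. Nonparametric tests for this
question are often calibrated through the limit distribution of a particular statistic
\citep[see, e.g.,][]{neumeyer2003,pardo2007}. \citet{li2023} proposed a partial
permutation test that can be used with any statistic. It expands the response vector in the
eigenvectors of a kernel matrix, and permutes or rotates the coefficients that belong to the
smallest eigenvalues.

Their central guarantee for general kernels and unbalanced covariates is their Theorem~4,
by which the uncorrected test is asymptotically valid under a Gaussian process regression
(GPR) model.\footnote{Results of \citet{li2023} are numbered as in arXiv:2110.15406.}
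Their proof, the only one we know of, rests on seven lemmas. Four of them compare the
conditional distribution of the response on its permutation set with the uniform
distribution, and convert the resulting random total variation distance into a bound on the
type-I error. The other three control a single small eigenvalue of the kernel matrix, starting
from the perturbation and concentration bounds of \citet{braun2006}.

Two other lines of work are close to our argument. The first concerns exact and nearly exact
tests. Validity under an invariant distribution is classical, both for permutations
(\citealt{hoeffding1952}; \citealt[Chapter~15]{lehmann2005}) and for rotations
\citep{langsrud2005}. \citet{berrett2020} and \citet{barber2022} bounded the excess
type-I error of resampling tests by the total variation distance to a model under which the test
is exact, and we borrow their strategy of comparing with such a model. The second line concerns
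low-rank approximation of kernel matrices. The inequality between sums of sample and
population eigenvalues that we use is due to \citet{shawe2002} and \citet{shawe2005}.
\citet{burt2020} derived it by truncating the Mercer expansion and applied it to sparse
Gaussian processes. \citet{daskalakis2022} used the same population sum to bound the
Kullback--Leibler divergence between a GPR model and its Mercer truncation.

In this paper, we join these two lines through one elementary fact: for $t\ge0$, the
$\N(0,1+t)$ density is everywhere at least $e^{-t/2}$ times the $\N(0,1)$ density. Although
the ratio of the two densities is unbounded above when $t>0$, a lower bound is all that we need if we study
the probability of \emph{not} rejecting. The ingredients are known, and our contribution is the
proof that they give together. It is written out in Appendix~\ref{app:main}, including
proofs of the two known facts, and the only theorem it quotes is Mercer's expansion.

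The remaining sections are arranged in this way. Section~\ref{sec:notation} describes the
models and the test. Section~\ref{sec:gpr} states the finite-sample bound and the main theorem.
Sections~\ref{sec:fixed} and~\ref{sec:corr}, on which the main theorem does not depend, treat
fixed functions and correlated noises. Section~\ref{sec:discuss} comments on the scope of the
results.

\section{Notations, Null Models, and the Permutation Test}\label{sec:notation}

\subsection{Notations and Null Models}

Unit $i$ ($1\le i\le n$) has a response $Y_i\in\R$, covariates $\bs X_i\in\R^d$ and a group
label $Z_i$. We collect these in $\bs Y$, $\bX$ and $\bs Z$. Let $K$ be a symmetric positive
semidefinite kernel, and let $\bs K_n$ be the matrix with entries $K(\bs X_i,\bs X_j)$. Its
eigenvalues are $c_1\ge\cdots\ge c_n\ge0$, and
$\bs\Gamma=(\bs\gamma_1,\ldots,\bs\gamma_n)$ is an orthogonal matrix of corresponding
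eigenvectors, chosen as a measurable function of $\bX$.

Under the null hypothesis, one function serves all groups. It is either fixed,
\begin{equation}\label{eq:H0}
H_0:\quad Y_i=f_0(\bs X_i)+\varepsilon_i,\qquad
\bs\varepsilon\mid\bX,\bs Z\sim\N(\bs0,\sigma_0^2\bs I_n),
\end{equation}
or drawn from a Gaussian process independently of $(\bX,\bs Z,\bs\varepsilon)$,
\begin{equation}\label{eq:GP}
\tilde H_0:\quad Y_i=f(\bs X_i)+\varepsilon_i,\qquad
\bs\varepsilon\mid\bX,\bs Z\sim\N(\bs0,\sigma_0^2\bs I_n),\qquad
f\sim\mathrm{GP}\Big(0,\frac{\delta_0^2}{n^{1-\gamma}}K\Big).
\end{equation}
Here $\sigma_0>0$, $\delta_0$ and $\gamma$ are constants. As in \citet{li2023}, the kernel
in~\eqref{eq:GP} is continuous. For such a kernel and a probability measure $\mu$ with compact
support $\mathcal X$, Mercer's theorem \citep[Theorem~4.49]{steinwart2008} states that
\begin{equation}\label{eq:mercer}
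K(\bs x,\bs x')=\sum_{k}\lambda_k\psi_k(\bs x)\psi_k(\bs x')
\qquad(\bs x,\bs x'\in\mathcal X),
\end{equation}
with absolute and uniform convergence. The sum runs over the finitely or countably many positive
eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ on $(\mathcal X,\mu)$, and the
eigenfunctions $\psi_k$ are orthonormal in $L^2(\mu)$.

\subsection{Discrete and Continuous Partial Permutation Tests}

Fix a permutation size $1\le b_n\le n$, and write $q_n=n-b_n$ for the number of components
held fixed. Let $\mathcal G$ be the group of matrices $\mathrm{diag}(\bs I_{q_n},\bs R)$, where
$\bs R$ ranges over the $b_n\times b_n$ permutation matrices for the \emph{discrete} test, and over
the $b_n\times b_n$ orthogonal matrices for the \emph{continuous} test. Let $\bs G$ be uniform
on $\mathcal G$ and independent of the data. For a measurable real-valued statistic $T$,
Algorithm~1 of \citet{li2023} returns
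\begin{equation}\label{eq:p}
p=\Pr\big\{T(\bX,\bs\Gamma\bs G\bs\Gamma^\top\bs Y,\bs Z)\ge T(\bX,\bs Y,\bs Z)
\mid\bX,\bs Y,\bs Z\big\}.
\end{equation}
Every result below holds for both tests and for every $T$, which may vary with $n$.

Bounds on the type-I error can be read as corrections to $p$. Suppose that
$\Pr(p\le a\mid\bX,\bs Z)\le a+\eta$ for all $a\in(0,1)$, and hence for $a=0$, where
$\eta\ge0$ is a function of $(\bX,\bs Z)$. Taking $a=\alpha-\eta$ gives
$\Pr(p+\eta\le\alpha\mid\bX,\bs Z)\le\alpha$, the event being empty if $\eta>\alpha$. Thus
$p+\eta$ is a valid $p$-value.

\section{Partial Permutation Test for the Gaussian Process Model}\label{sec:gpr}

\subsection{A Finite-Sample Bound on the Type-I Error}

Let $\xi_n=\delta_0^2n^{\gamma-1}/\sigma_0^2$ and $\bs W=\bs\Gamma^\top\bs Y/\sigma_0$. Under
$\tilde H_0$ and given $(\bX,\bs Z)$, the vector $\bs Y/\sigma_0$ is
$\N(\bs0,\bs I_n+\xi_n\bs K_n)$, so that
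\begin{equation}\label{eq:W}
W_1,\ldots,W_n\ \text{are independent},\qquad W_j\sim\N(0,1+t_j),\qquad t_j=\xi_nc_j .
\end{equation}
The test would be exact if $t_j$ were zero for all $j>q_n$. The next theorem says that each
permuted component adds at most $t_j/2$ to the type-I error.

\begin{theorem}\label{thm:bound}
Under model $\tilde H_0$ in~\eqref{eq:GP}, for all $1\le b_n\le n$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:cond}
\Pr(p\le\alpha\mid\bX,\bs Z)\le\alpha+\frac{\xi_n}{2}\sum_{j>q_n}c_j .
\end{equation}
If each $\bs X_i$ has distribution $\mu$ with compact support, then
\begin{equation}\label{eq:uncond}
\Pr(p\le\alpha)\le\alpha+\frac{\delta_0^2}{2\sigma_0^2}\,n^{\gamma}\sum_{k>q_n}\lambda_k .
\end{equation}
\end{theorem}

\subsection{Large-Sample Validity}

The main theorem follows by checking that the last term in~\eqref{eq:uncond} vanishes.

\begin{theorem}[Theorem~4 of \citealt{li2023}]\label{thm:main}
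Consider model $\tilde H_0$ in~\eqref{eq:GP}, with covariates drawn independently from a
probability measure $\mu$ with compact support. Assume that
\[
\lambda_k=O(k^{-\rho}),\quad\rho>1,\qquad\gamma<1-\rho^{-1},\qquad
b_n=O(n^\kappa),\quad0<\kappa<1-\rho^{-1}-\gamma .
\]
Then, for the discrete and the continuous test with any statistic $T$,
$\limsup_{n\to\infty}\Pr(p\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

Theorem~\ref{thm:bound} gives more than this. First, its bound is uniform in $T$ and $\alpha$,
and does not require independent covariates. Second, $\lambda_k=O(k^{-\rho})$ implies
$\sum_{k>q}\lambda_k=O(q^{1-\rho})$, so the conclusion of Theorem~\ref{thm:main} holds whenever
\[
0\le\gamma<\rho-1\qquad\text{and}\qquad q_n/n^{\gamma/(\rho-1)}\to\infty .
\]
For example, with $\rho=2$ and $\gamma=1/5$, Theorem~\ref{thm:main} permutes $o(n^{3/10})$
components, whereas~\eqref{eq:uncond} allows us to permute all but $\lceil n^{1/4}\rceil$ of
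them. Third, when $\rho>2$ we may take $\gamma=1$, a prior that does not shrink with the sample
size.

\subsection{Finite-Sample Correction}

By~\eqref{eq:cond}, $p+\xi_n\sum_{j>q_n}c_j/2$ is a valid $p$-value. \citet[Theorem~5]{li2023}
used a different correction, which the same comparison of densities yields with its original
constants. For $\alpha_0\in(0,1)$, let $Q$ denote the $1-\alpha_0$ quantile of $\chi^2_{b_n}$.

\begin{proposition}\label{prop:gp}
Let $\tilde v=\{\exp(\xi_nc_{q_n+1}Q/2)-1\}/2$. Under model $\tilde H_0$ in~\eqref{eq:GP},
$\Pr(p\le\alpha\mid\bX,\bs Z)\le\alpha+\tilde v+\alpha_0$ for all $\alpha,\alpha_0\in(0,1)$.
\end{proposition}

\section{Partial Permutation Test for a Fixed Function}\label{sec:fixed}

\subsection{General Kernels}

Under $H_0$, the signal shifts the components of $\bs W$ and leaves their variances unchanged.
With $\bs f_0=(f_0(\bs X_1),\ldots,f_0(\bs X_n))^\top$, the squared length of the shift in the
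permuted components is $\omega=\sigma_0^{-2}\sum_{j>q_n}(\bs\gamma_j^\top\bs f_0)^2$.

\begin{proposition}\label{prop:fixed}
Let $v=[\exp\{2\sqrt{2\omega(Q+\omega)}\}-1]/2$. Under model $H_0$ in~\eqref{eq:H0}, for all
$\alpha,\alpha_0\in(0,1)$,
\[
\Pr(p\le\alpha\mid\bX,\bs Z)\le\alpha+\sqrt{\omega/(2\pi)}\le\alpha+v+\alpha_0 .
\]
\end{proposition}

The outer inequality gives Theorem~3 of \citet{li2023}.

\subsection{Special Case: Rank-Deficient Kernel Matrices}\label{sec:rank}

If $q_n\ge\mathrm{rank}(\bs K_n)$, the vectors $\bs\gamma_j$ with $j>q_n$ are orthogonal to the
column space of $\bs K_n$. Then $\sigma_0^2\omega$ is at most the squared distance from
$\bs f_0$ to that space, which has three consequences.

First, suppose that $K(\bs x,\bs x')=\phi(\bs x)^\top\phi(\bs x')$ with at most $q_n$ features.
The column space is spanned by the features evaluated at the sample, so $\omega=0$ when $f_0$ is
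linear in $\phi$. Second, for such a kernel and covariates with common distribution $\mu$, we have
$\sigma_0^2\E\omega\le n\inf_{\bs\beta}\int(f_0-\bs\beta^\top\phi)^2\,\mathrm d\mu$. Since
$\E\sqrt\omega\le\sqrt{\E\omega}$, the test is asymptotically valid if $\phi$ varies with $n$ so that
this bound tends to zero. Third, suppose that the covariates take $r\le q_n$ distinct values and
$\mathrm{rank}(\bs K_n)=r$. The column space then consists of all vectors that are constant across
units with equal covariates, so $\omega=0$ for every $f_0$. These statements contain Theorems~1
and~2 and Corollaries~1--3 of \citet{li2023}.

\section{Extension to a General Noise Covariance}\label{sec:corr}

Now let $\bs\varepsilon\mid\bX,\bs Z\sim\N(\bs0,\sigma_0^2\bs\Sigma)$ in either null model, with
$\bs\Sigma$ known and positive definite. The test is applied to $\bs\Sigma^{-1/2}\bs Y$ and
$\bs K_n^{\mathrm C}=\bs\Sigma^{-1/2}\bs K_n\bs\Sigma^{-1/2}$ in place of $\bs Y$ and $\bs K_n$.

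\begin{proposition}\label{prop:corr}
For this test, inequality~\eqref{eq:cond} and Propositions~\ref{prop:gp} and~\ref{prop:fixed} hold
with $c_j$ and $\bs\gamma_j$ computed from $\bs K_n^{\mathrm C}$, and with
$\bs\Sigma^{-1/2}\bs f_0$ in place of $\bs f_0$. If $\lambda_{\min}(\bs\Sigma)\ge\ell_n$ for a
nonrandom $\ell_n>0$, then~\eqref{eq:uncond} holds with its last term divided by $\ell_n$, and
the upper bounds on $\omega$ and $\E\omega$ in Section~\ref{sec:rank} hold after division by $\ell_n$.
\end{proposition}

When $\ell_n$ is a constant multiple of $n^{-\zeta}$, the exponent $\gamma$ in~\eqref{eq:uncond} becomes
$\gamma+\zeta$, so Theorem~\ref{thm:main} holds with $\gamma+\zeta$ in place of $\gamma$ in its
conditions. This is Theorem~9 of \citet{li2023}. The rest of Proposition~\ref{prop:corr} gives their
Theorems~8 and~10 and Corollaries~4--6.

\section{Discussion}\label{sec:discuss}

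Two choices account for the brevity of the proof. We compare distributions on the whole sample space,
where both are products of Gaussians, so that nothing has to be computed on an individual permutation
set. We also keep the sum of the trailing eigenvalues, instead of bounding it by $b_n$ times its largest
term. The sum is dominated by a trace, whose expectation is immediate, and this removes the need for
concentration of eigenvalues.

Like the original theorem, our results assume Gaussian noises, and a kernel and permutation size that are
chosen without looking at the responses. Under $\tilde H_0$, the type-I error is an average over the
Gaussian process. We do not claim that the enlarged range of permutation sizes is the largest possible,
and we do not revisit the results of \citet{li2023} on power.

\section*{Supplementary Material}

The proofs are collected in three appendices after the references.

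\begin{thebibliography}{99}

\bibitem[Barber and Janson(2022)]{barber2022}
R.~F. Barber and L.~Janson.
\newblock Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling.
\newblock \emph{The Annals of Statistics}, 50:2514--2544, 2022.

\bibitem[Berrett et~al.(2020)]{berrett2020}
T.~B. Berrett, Y.~Wang, R.~F. Barber, and R.~J. Samworth.
\newblock The conditional permutation test for independence while controlling for confounders.
\newblock \emph{Journal of the Royal Statistical Society: Series B}, 82:175--197, 2020.

\bibitem[Braun(2006)]{braun2006}
M.~L. Braun.
\newblock Accurate error bounds for the eigenvalues of the kernel matrix.
\newblock \emph{Journal of Machine Learning Research}, 7:2303--2328, 2006.

\bibitem[Burt et~al.(2020)]{burt2020}
D.~R. Burt, C.~E. Rasmussen, and M.~van~der Wilk.
\newblock Convergence of sparse variational inference in Gaussian processes regression.
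\newblock \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:2008.00323.

\bibitem[Daskalakis et~al.(2022)]{daskalakis2022}
C.~Daskalakis, P.~Dellaportas, and A.~Panos.
\newblock How good are low-rank approximations in Gaussian process regression?
\newblock In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2022. arXiv:2112.06410.

\bibitem[Fan(1949)]{fan1949}
K.~Fan.
\newblock On a theorem of Weyl concerning eigenvalues of linear transformations I.
\newblock \emph{Proceedings of the National Academy of Sciences}, 35:652--655, 1949.

\bibitem[Hoeffding(1952)]{hoeffding1952}
W.~Hoeffding.
\newblock The large-sample power of tests based on permutations of observations.
\newblock \emph{The Annals of Mathematical Statistics}, 23:169--192, 1952.

\bibitem[Langsrud(2005)]{langsrud2005}
{\O}.~Langsrud.
\newblock Rotation tests.
\newblock \emph{Statistics and Computing}, 15:53--60, 2005.

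\bibitem[Lehmann and Romano(2005)]{lehmann2005}
E.~L. Lehmann and J.~P. Romano.
\newblock \emph{Testing Statistical Hypotheses}.
\newblock Springer, third edition, 2005.

\bibitem[Li et~al.(2023)]{li2023}
X.~Li, B.~Jiang, and J.~S. Liu.
\newblock Kernel-based partial permutation test for detecting heterogeneous functional relationship.
\newblock \emph{Journal of the American Statistical Association}, 118:1429--1447, 2023. arXiv:2110.15406.

\bibitem[Neumeyer and Dette(2003)]{neumeyer2003}
N.~Neumeyer and H.~Dette.
\newblock Nonparametric comparison of regression curves: an empirical process approach.
\newblock \emph{The Annals of Statistics}, 31:880--920, 2003.

\bibitem[Pardo-Fern{\'a}ndez et~al.(2007)]{pardo2007}
J.~C. Pardo-Fern{\'a}ndez, I.~Van~Keilegom, and W.~Gonz{\'a}lez-Manteiga.
\newblock Testing for the equality of $k$ regression curves.
\newblock \emph{Statistica Sinica}, 17:1115--1137, 2007.

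\bibitem[Shawe-Taylor and Williams(2002)]{shawe2002}
J.~Shawe-Taylor and C.~K.~I. Williams.
\newblock The stability of kernel principal components analysis and its relation to the process eigenspectrum.
\newblock In \emph{Advances in Neural Information Processing Systems 15}, pages 383--390, 2002.

\bibitem[Shawe-Taylor et~al.(2005)]{shawe2005}
J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini, and J.~Kandola.
\newblock On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA.
\newblock \emph{IEEE Transactions on Information Theory}, 51:2510--2522, 2005.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann.
\newblock \emph{Support Vector Machines}.
\newblock Springer, 2008.

\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
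\renewcommand{\thelemma}{A\arabic{lemma}}

\begin{center}
\bf\LARGE Supplementary Material
\end{center}

Appendix~\ref{app:main} contains the whole proof of Theorems~\ref{thm:bound} and~\ref{thm:main}.

Appendix~\ref{app:correct} derives the corrections in Propositions~\ref{prop:gp} and~\ref{prop:fixed}.

Appendix~\ref{app:corr} proves Proposition~\ref{prop:corr} on correlated noises.

\section{Validity under the Gaussian Process Model}\label{app:main}

We write $q=q_n$. Once $(\bX,\bs Z)$ is fixed, the statistic and the $p$-value in~\eqref{eq:p} are
functions of the value $\bs w$ of $\bs W$, namely $T(\bs w)=T(\bX,\sigma_0\bs\Gamma\bs w,\bs Z)$ and
$p(\bs w)=\Pr\{T(\bs G\bs w)\ge T(\bs w)\}$. Two lemmas prepare the proof of
Theorem~\ref{thm:bound}. The first is the classical validity of randomization tests. The second is
the inequality of \citet{shawe2002}, which we prove by the usual argument for the extremal principle of
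\citet{fan1949}.

\begin{lemma}\label{lem:exact}
If a distribution $P_0$ on $\R^n$ is invariant under $\mathcal G$, then $P_0(p\le\alpha)\le\alpha$
for all $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Fix $\bs w$, and put $U=T(\bs G\bs w)$ and $S(u)=\Pr(U\ge u)$. For each $\bs g\in\mathcal G$, the
product $\bs G\bs g$ is again uniform, so $p(\bs g\bs w)=S(T(\bs g\bs w))$. Hence
$p(\bs G\bs w)=S(U)$. The set $\{u:S(u)\le\alpha\}$, if nonempty, is the union of an increasing
sequence of half-lines $[u,\infty)$, each containing $U$ with probability $S(u)\le\alpha$. Thus
$\Pr\{p(\bs G\bs w)\le\alpha\}\le\alpha$. Now draw $\bs w$ from $P_0$ independently of $\bs G$. By
invariance, $\bs G\bs w$ has distribution $P_0$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:trace}
If~\eqref{eq:mercer} holds and each $\bs X_i$ has distribution $\mu$, then
$\E\sum_{j>q}c_j\le n\sum_{k>q}\lambda_k$.
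\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $\bs u_k=(\psi_k(\bs X_1),\ldots,\psi_k(\bs X_n))^\top$, so that
$\bs K_n=\sum_k\lambda_k\bs u_k\bs u_k^\top$ and $\E\|\bs u_k\|^2=n$. Given $\bX$, take an orthogonal
projection $\bs\Pi$ of rank $n-q$ with $\bs\Pi\bs u_k=\bs0$ for $k\le q$. The weights
$a_j=\bs\gamma_j^\top\bs\Pi\bs\gamma_j$ lie in $[0,1]$ and sum to $n-q$. Among all such weights,
$\sum_ja_jc_j$ is least when the $n-q$ smallest $c_j$ receive weight one. Therefore
\[
\sum_{j>q}c_j\le\sum_{j=1}^na_jc_j=\tr(\bs\Pi\bs K_n)
=\sum_{k>q}\lambda_k\|\bs\Pi\bs u_k\|^2\le\sum_{k>q}\lambda_k\|\bs u_k\|^2 .
\]
Taking expectations of the two ends proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bound}]
Condition on $(\bX,\bs Z)$. Let $P$ be the distribution of $\bs W$ in~\eqref{eq:W}, and let $P_0$ be
obtained from it by setting $t_j=0$ for $j>q$. Under $P_0$, the last $b_n$ coordinates form a standard
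Gaussian vector independent of the first $q$, so $P_0$ is invariant under $\mathcal G$. With
$s=\sum_{j>q}t_j$, the ratio of the densities satisfies
\begin{equation}\label{eq:ratio}
\frac{\mathrm dP}{\mathrm dP_0}(\bs w)
=\prod_{j>q}\frac{1}{\sqrt{1+t_j}}\exp\Big\{\frac{t_jw_j^2}{2(1+t_j)}\Big\}
\ge\prod_{j>q}\frac{1}{\sqrt{1+t_j}}\ge e^{-s/2}.
\end{equation}
Integrating over $\{p>\alpha\}$ and applying Lemma~\ref{lem:exact}, we get
\[
P(p>\alpha)\ge e^{-s/2}P_0(p>\alpha)\ge e^{-s/2}(1-\alpha)\ge1-\alpha-s/2 .
\]
This is~\eqref{eq:cond}. Taking expectations and applying Lemma~\ref{lem:trace}
gives~\eqref{eq:uncond}, because $n\xi_n=\delta_0^2n^\gamma/\sigma_0^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:uncond}, it is enough to show that $n^\gamma\sum_{k>q_n}\lambda_k\to0$. If $\gamma<0$,
this holds because $\sum_k\lambda_k<\infty$. If $\gamma\ge0$, then $\kappa<1$, so $q_n/n\to1$ and the
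expression is $O(n^{\gamma+1-\rho})$. This tends to zero because $\gamma<(\rho-1)/\rho<\rho-1$.
\end{proof}

\section{Finite-Sample Corrections}\label{app:correct}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gp}]
Keep $P$ and $P_0$ from the proof of Theorem~\ref{thm:bound}, and put
\[
D=\prod_{j>q}(1+t_j)^{-1/2}\le1,\qquad\Delta=t_{q+1}Q/2,\qquad
B=\Big\{\bs w:\sum_{j>q}\frac{w_j^2}{1+t_j}\le Q\Big\}.
\]
By~\eqref{eq:W}, $P(B^c)=\alpha_0$. By~\eqref{eq:ratio}, $\mathrm dP/\mathrm dP_0$ is at least $D$
everywhere and at most $De^\Delta$ on $B$. For $A=\{p\le\alpha\}$ and $\eta=P(A)-P_0(A)$, it follows that
\begin{align*}
\eta&=P_0(A^c)-P(A^c)\le1-D,\\
\eta&\le P(B^c)+P(A\cap B)-P_0(A\cap B)\le\alpha_0+\max\{De^\Delta-1,0\}.
\end{align*}
If $De^\Delta\le1$, then $\eta\le\alpha_0$. Otherwise, averaging the two bounds gives
$\eta\le\alpha_0/2+D(e^\Delta-1)/2$. In both cases $\eta\le\alpha_0+\tilde v$, and
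$P_0(A)\le\alpha$ by Lemma~\ref{lem:exact}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:fixed}]
Given $(\bX,\bs Z)$, the distribution of $\bs W$ is $P=\N(\bs m,\bs I_n)$ with
$\bs m=\bs\Gamma^\top\bs f_0/\sigma_0$. Let $\bs m_0$ be $\bs m$ with its last $b_n$ coordinates set to
zero, so that $\|\bs m-\bs m_0\|^2=\omega$. Then $P_0=\N(\bs m_0,\bs I_n)$ is invariant under
$\mathcal G$, and $P_0(p\le\alpha)\le\alpha$ by Lemma~\ref{lem:exact}. This settles the case $\omega=0$.
For $\omega>0$, the Neyman--Pearson lemma \citep[Theorem~3.2.1]{lehmann2005} says that, among sets of
$P_0$-probability at most $\alpha$, the half-space
$\{\bs w:(\bs m-\bs m_0)^\top(\bs w-\bs m_0)\ge\sqrt\omega\,\Phi^{-1}(1-\alpha)\}$ has the largest
$P$-probability. Here $\Phi$ is the standard Gaussian distribution function. Since
$\Phi'\le(2\pi)^{-1/2}$,
\[
P(p\le\alpha)\le\Phi\{\Phi^{-1}(\alpha)+\sqrt\omega\}\le\alpha+\sqrt{\omega/(2\pi)} .
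\]

It remains to compare this with $v+\alpha_0$. From $e^x-1\ge x$ we have
$v\ge\sqrt{2\omega(Q+\omega)}$, which is at least $\sqrt{\omega/(2\pi)}$ if $Q+\omega\ge1/(4\pi)$.
If $Q+\omega<1/(4\pi)$, then $1-\alpha_0\le\Pr(\chi_1^2\le Q)\le\sqrt{2Q/\pi}<1/2$, and so
$\sqrt{\omega/(2\pi)}<1/2<\alpha_0$.
\end{proof}

\section{Validity with a General Noise Covariance}\label{app:corr}

\begin{proof}[\bf Proof of Proposition~\ref{prop:corr}]
Given $(\bX,\bs Z)$, the vector $\bs\Sigma^{-1/2}\bs Y/\sigma_0$ is
$\N(\bs0,\bs I_n+\xi_n\bs K_n^{\mathrm C})$ in the GPR model, and
$\N(\bs\Sigma^{-1/2}\bs f_0/\sigma_0,\bs I_n)$ in the model with a fixed function. The proofs
of~\eqref{eq:cond} and Propositions~\ref{prop:gp} and~\ref{prop:fixed} use only the form of these
distributions, so they apply unchanged. Next,
$\bs K_n^{\mathrm C}=\sum_k\lambda_k(\bs\Sigma^{-1/2}\bs u_k)(\bs\Sigma^{-1/2}\bs u_k)^\top$ and
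$\E\|\bs\Sigma^{-1/2}\bs u_k\|^2\le n/\ell_n$. The proof of Lemma~\ref{lem:trace} therefore gives
$\E\sum_{j>q}c_j\le(n/\ell_n)\sum_{k>q}\lambda_k$, and with it the stated version
of~\eqref{eq:uncond}. Finally, $\bs\Sigma^{-1/2}$ maps the column space of $\bs K_n$ bijectively onto that of
$\bs K_n^{\mathrm C}$, and multiplies squared distances by at most $1/\ell_n$. This proves the claim about
Section~\ref{sec:rank}.
\end{proof}

\end{document}
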